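# A Polynomial-Time Differentially Private Wrapper for Black-Box Case-Control Analyses with Public Population Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentially private methods for genome-wide association studies (GWAS) have been built one statistic at a time, each with its own sensitivity calculation. Yu et al. [1] considered studies whose controls are public, and found that this barely changes the sensitivity of the $\chi^2$-statistic. We show that public controls remove the need for such calculations, at a polynomial cost in sample size.

Suppose that individuals are sampled independently and that the case distribution is at most $B$ times the control distribution. This holds for population controls and a disease of prevalence at least $1/B$. Take any black-box analysis of $n$ cases, and any score in $[0,1]$ that evaluates its result on an independent cohort. We give an $(\epsilon,\delta)$-differentially private algorithm that selects $n$ public controls to stand in for the cases, so that the expected score is at most $\gamma$ below its value with $n$ real cases. The algorithm runs in polynomial time given the black box. It uses $\tilde O(Bn)$ controls and $\tilde O\big(n^2\sqrt{B\log(1/\delta)}/(\gamma^4\epsilon)\big)$ cases, whatever the number of SNPs and the size of the output.

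For fixed $B\ge3$, fixed $\gamma\le1/100$ and polynomially small $\delta$, both sizes are optimal up to logarithmic factors among black-box methods that work on all genotype spaces and use at most $n^2/500$ controls. Under pure differential privacy our algorithm needs about $n^{5/2}/\epsilon$ cases, while our lower bound is about $n^2/\epsilon$. That gap remains open.

## 1. Introduction

A case-control GWAS compares the genotypes of people who have a disease with those of a reference group. Its results range from lists of significant single-nucleotide polymorphisms (SNPs) to fitted models and risk predictors. Homer et al. [2] showed that even allele frequencies can reveal who took part, and differential privacy [3] has since become the standard way to limit such disclosure.

Uhler et al. [4], Johnson and Shmatikov [5] and Yu et al. [1] gave private mechanisms for releasing the most significant SNPs. Each mechanism rests on a calculation for one test statistic, either its sensitivity or a Hamming distance to significance. A complete analysis also filters variants, adjusts for ancestry and fits models, and its sensitivity is usually unknown. Yu et al. observed that the controls are sometimes publicly available, so that only the cases need protection. For the $\chi^2$-statistic, they showed that the resulting saving is negligible.

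Two lines of work aim at more general methods. The first treats the analysis as a black box. Sample-and-aggregate [6] runs it on disjoint parts of the data and combines the results privately. This requires a private way to combine outputs, which is available when they are low-dimensional, agree exactly [7], or lie in a convex space with a suitable noise distribution [8]. Linder et al. [9] and Steinke and Steinke [10] study how many evaluations a real-valued black box requires.

The second line uses public data for particular tasks. These include classification [11, 12, 13], linear queries [14], and density estimation by a search over subsets of the public sample [15]. Ji and Elkan [16] and Liu et al. [14] reweight public records to resemble private ones. The closest work is that of Block et al. [17]. Under a bounded density ratio, they obtain private learners with polynomial sample size that run in polynomial time given an oracle for empirical risk minimization. To our knowledge, no efficient method was known for an arbitrary analysis with an arbitrary output space.

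In this paper we give such a method. It selects $n$ of the public controls as a synthetic case cohort, on which the analysis is run unchanged. The exponential mechanism [18] could make this selection by scoring exponentially many cohorts. The difficulty is to find a good cohort quickly, since almost all of them may score zero. We start from cohorts of real cases and replace their members by public controls one at a time, choosing each replacement privately so that the score stays high.

The replacement scheme combines a hybrid argument with the method of conditional expectations. The analysis also uses the stability of bagging [19], Hoeffding's decomposition [20], individual privacy accounting [21], generalization through privacy [22], and the rejection coupling from smoothed analysis [23].

Section 2 sets up the model. Section 3 bounds the effect of one replacement and describes the privacy accounting. Section 4 contains the algorithm and the main theorem, and Section 5 the lower bounds. Section 6 applies the results to GWAS analyses.

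## 2. Main Definitions and Notation

Let $\mathcal X$ be a finite set of possible records, for example $\{0,1,2\}^d$ for $d$ SNPs. A study has $R$ private cases and $S$ public controls. Two databases are *neighbors* if they have the same controls and differ in one case. Logarithms are natural unless a base is shown.

**Definition 1.** A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $D,D'$ and all events $E$,
$$\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)+\delta .$$
When $\delta=0$ it is $\epsilon$-differentially private, or *purely* private.

**Definition 2** (Bun and Steinke [24]). A mechanism is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the two output distributions is at most $\alpha\rho$.

By [24, Proposition 1.3], $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy. For $\epsilon\le1$ and $\delta\le1/e$, it therefore implies $(\epsilon,\delta)$-differential privacy whenever
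$$\rho\le\frac{\epsilon^2}{9\log(1/\delta)}. \tag{2.1}$$

### 2.1. Black-Box Analyses

The controls are independent draws from a distribution $P$, and the cases are independent draws from a distribution $Q$. Both distributions are unknown. Our utility guarantees assume that, for a known $B\ge1$,
$$Q(x)\le B\,P(x)\qquad\text{for all }x\in\mathcal X. \tag{2.2}$$
If $P$ is the population in which the cases arise, then $Q(x)=P(x)\Pr(\text{disease}\mid x)/\Pr(\text{disease})$. So (2.2) holds with $B$ equal to the inverse prevalence, for every disease model and every pattern of linkage disequilibrium. Our privacy guarantees make no assumption about the data.

**Definition 3.** A *score* is a possibly randomized procedure $u:\mathcal X^n\times\mathcal X^n\to[0,1]$ that keeps no state between calls. We write $u(Y,V)$ also for its expected value, and put
$$U(Y)=\mathbb E_{V\sim Q^n}\,u(Y,V),\qquad U^*=\mathbb E_{Y\sim Q^n}\,U(Y).$$

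Typically $u$ runs an analysis on the discovery cohort $Y$ and evaluates the result on the replication cohort $V$. Then $U^*$ is the performance of the non-private analysis with $n$ cases. The analysis may have its own, separate set of public controls built into it.

**Definition 4.** A *wrapper* receives the cases and controls, makes calls to $u$, and outputs a cohort $T\in\mathcal X^n$. It must be private for every $u$ and every list of controls. It has *loss at most $\gamma$* if $\mathbb E\,U(T)\ge U^*-\gamma$ for every $u$ and all $P,Q$ that satisfy (2.2).

In running times, a call to $u$, an arithmetic operation and a random draw each count as one step. The notation $\tilde O$ hides factors polylogarithmic in $n$, $B$, $1/\gamma$ and $1/\epsilon$.

## 3. Sensitivity Results

In this section and the next we assume that $u$ is symmetric in the entries of $Y$. This costs nothing, since we can shuffle $Y$ before every call and shuffle the final output.

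Divide the cases into $k$ disjoint *blocks*. Block $b$ consists of a replication cohort $V_b$ of $n$ cases and a *pool* $X_b$ of $N$ further cases. For a list $T$ of at most $n$ records, define
$$f_b(T)=\operatorname*{average}_{I\subseteq\{1,\dots,N\},\ |I|=n-|T|}u\big(T\cup X_{b,I},\,V_b\big),$$
where unions of lists keep repetitions. This is the score of $T$ when its empty places are filled with real cases from the pool. In particular, $\mathbb E f_b(\emptyset)=U^*$, and $f_b(T)=u(T,V_b)$ when $|T|=n$.

### 3.1. The Effect of One Replacement

For $|T|<n$ put
$$\Delta_b(T,z)=f_b(T\cup\{z\})-f_b(T),$$
$$d_b(T)=\mathbb E_{z\sim Q}\,\Delta_b(T,z),\qquad v_b(T)=\mathbb E_{z\sim Q}\,\Delta_b(T,z)^2 .$$
An arbitrary $z$ can have $|\Delta_b|=1$. When $z$ is distributed like a case, the change is small and its mean is smaller still, however irregular $u$ is.

**Theorem 3.1.** *Let $N\ge4n$, and let $T$ be a fixed list with $r=n-|T|\ge1$. If block $b$ is sampled from $Q$, then*
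$$\mathbb E\,|d_b(T)|\le\frac{\sqrt{n/N}}{2r},\qquad \mathbb E\,v_b(T)\le\frac1{2r}.$$

*Proof.* See Appendix A. □

### 3.2. Noisy Sums with a Budget for Each Block

To benefit from these average bounds, we charge each block only for what it contributes. Every block starts *active*, with an account equal to zero and a budget $\kappa$.

A *query* consists of a noise level $\sigma$ and a number $a_b\in[-1,1]$ for each block. The choice of query and of $\sigma$ may depend on the public data and on earlier answers. The number $a_b$ may also depend on block $b$'s own data and random coins. The query is answered in three steps.

1. Every active block whose account would exceed $\kappa$ after a charge of $a_b^2/\sigma^2$ *retires* permanently.
2. Every block that is still active is charged $a_b^2/\sigma^2$.
3. The answer is $\sum_{b\text{ active}}a_b$ plus independent $\mathcal N(0,\sigma^2)$ noise.

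Accounts and retirements are not disclosed. The next lemma is a case of the individual filter of Feldman and Zrnic [21], and we include its short proof.

**Lemma 3.2.** *For any bounded number of queries, the sequence of answers is $2\kappa$-zCDP with respect to replacing one entire block.*

*Proof.* We may fix the coins of all blocks, because averaging over common independent coins preserves a bound on Rényi divergence. Given the earlier answers, the unchanged blocks contribute the same amounts in both databases. Let $a_t$ and $a'_t$ be the two contributions of the changed block to query $t$, taken as zero once it has retired. Put $h_t=(a_t-a'_t)/\sigma_t$. The budgets give $\sum_th_t^2\le4\kappa$ for every sequence of answers.

Under the first database, the log-likelihood ratio $L_t$ of answer $t$ is conditionally $\mathcal N(h_t^2/2,h_t^2)$. Hence
$$\mathbb E\exp\Big((\alpha-1)\sum_tL_t-\frac{\alpha(\alpha-1)}2\sum_th_t^2\Big)=1 .$$
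It follows that $\mathbb E\exp\big((\alpha-1)\sum_tL_t\big)\le\exp\big(2\kappa\alpha(\alpha-1)\big)$. □

## 4. Privacy-Preserving Release of a Synthetic Case Cohort

Algorithm 1 fills the $n$ places of the cohort in order. For each place it examines a fresh batch of controls. By (2.2), the batch very likely contains a record distributed like a case, and by Theorem 3.1 that record nearly preserves the score on average. The algorithm does not need to identify this record. It only needs to choose one that is about as good.

Evaluating every candidate precisely would exhaust the budgets, since a bad candidate may change every $f_b$ by a constant. We therefore first estimate the size of a candidate's effect, and then set the noise in proportion to it. Candidates are compared by lower confidence bounds.

Given $n$, $B$ and $\gamma,\rho\in(0,1]$, set
$$\tau=\frac\gamma{50},\qquad \ell=1+\log n,\qquad \xi=\frac\tau\ell,\qquad L=\lceil\log_2n\rceil,$$
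$$s=\Big\lceil B\log\frac{n^2}\tau\Big\rceil,\qquad S=ns,\qquad N=\Big\lceil\frac{n\ell^2}{\tau^2}\Big\rceil,$$
$$\eta=\frac{\xi}{\sqrt{2\log\big(2nS(L+1)/\tau\big)}},\qquad \kappa=\frac12\min\Big\{\rho,\ \frac1{9\log(n/\tau)}\Big\},$$
$$k=\Big\lceil\max\Big\{\frac1\eta\sqrt{\frac{8nS}{\kappa\tau}},\ \frac{n\log s}{\tau^2}\Big\}\Big\rceil,\qquad t_0=\frac k{2^L},\qquad m=\Big\lceil\frac{2n^2}{\tau^2}\log\frac{2nkS}\tau\Big\rceil .$$

**Algorithm 1** The private algorithm for selecting a synthetic case cohort.

> **Input:** $k$ blocks of $N+n$ cases, $n$ batches of $s$ public controls, and the score $u$.
>
> **Output:** A list of $n$ public controls.
>
> 1. Let $T_0=\emptyset$.
> 2. For $j=1,\dots,n$, carry out Steps 3 and 4.
> 3. For each control $z$ in batch $j$:
>
>    (a) Each active block estimates $\Delta_b(T_{j-1},z)$ by the average $\hat\Delta_b$ of $m$ independent differences of two calls to $u$. Each call uses a uniformly random subset of the block's pool.
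>
>    (b) Set $t=k$. While $t>t_0$, make the query $a_b=\hat\Delta_b^2$ with $\sigma=\eta t$. If the answer exceeds $t/4$, leave the loop. Otherwise halve $t$.
>
>    (c) Make the query $a_b=\hat\Delta_b$ with $\sigma=\eta t$. The *rating* of $z$ is the answer minus $\xi t$.
> 4. Let $z_j$ be the control in batch $j$ with the highest rating, and put $T_j=T_{j-1}\cup\{z_j\}$.
> 5. Output $T=T_n$.

**Theorem 4.1.** *Let $n\ge1$, $B\ge1$ and $\gamma,\rho\in(0,1]$. Algorithm 1 is $\rho$-zCDP for every score and every list of controls. It runs in time polynomial in $n$, $B$, $1/\gamma$ and $1/\rho$, and it uses*
$$S=O\Big(Bn\log\frac{2n}\gamma\Big)\ \text{controls}\qquad\text{and}\qquad R=\tilde O\Big(\frac{\sqrt B\,n^2}{\gamma^4\sqrt\rho}\Big)\ \text{cases}.$$
*If the controls and cases are sampled independently from distributions that satisfy (2.2), then*
$$\mathbb E\,U(T)\ge U^*-43\tau\ge U^*-\gamma .$$

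*Proof.* See Appendix B. □

None of these bounds depends on $\mathcal X$ or on what the analysis outputs.

**Corollary 4.2.** *Let $\epsilon,\gamma\in(0,1]$. With the same number of controls, there are polynomial-time wrappers of loss at most $\gamma$ that are*

*(a) $(\epsilon,\delta)$-differentially private, for $0<\delta\le1/e$, with $R=\tilde O\big(n^2\sqrt{B\log(1/\delta)}/(\gamma^4\epsilon)\big)$;*

*(b) $\epsilon$-differentially private, with $R=\tilde O\big(\sqrt B\,n^{5/2}/(\gamma^4\epsilon)\big)$.*

*Proof.* Part (a) follows from (2.1).

For (b) we use the standard device of mixing with a uniform output. Run (a) with $\delta=\epsilon\tau s^{-n}$, and regard its result as one of the $s^n$ ways to choose one index from each batch. With probability $\tau$, replace the result by a uniformly random choice. If $p$ and $p'$ are the probabilities of a given choice under two neighbors before mixing, then
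$$(1-\tau)p+\tau s^{-n}\le e^\epsilon(1-\tau)p'+(1+\epsilon)\tau s^{-n}\le e^\epsilon\big((1-\tau)p'+\tau s^{-n}\big).$$
The loss is at most $44\tau\le\gamma$, and $\log(1/\delta)=\tilde O(n)$. □

## 5. Lower Bounds for Black-Box Release

The first lower bound shows that the quadratic number of cases belongs to the problem itself.

**Theorem 5.1.** *Let $n\ge5$, $B\ge3$ and $\epsilon\le1$. Consider an $(\epsilon,\delta)$-differentially private wrapper of loss at most $1/100$ that uses $R$ cases, $S$ controls and at most $q$ calls. Suppose that $|\mathcal X|$ is sufficiently large in terms of $n$, $q$, $R$ and $S$. Then:*

*(a) $S\ge B\,(0.98\,n-R\delta)$.*

*(b) If $S\le n^2/500$ and $\delta\le\epsilon/n$, then $R>n^2/(500\,\epsilon)$.*

*Proof.* See Appendix C. □

The wrapper here may output any cohort, not only one made of controls. Fix $B\ge3$ and $\gamma\le1/100$, and let $\delta$ be polynomially small in $\epsilon/n$, with $\delta\le\min\{\epsilon/n,1/R\}$. Then Corollary 4.2(a) matches both parts of Theorem 5.1 up to logarithmic factors.

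Under pure privacy, a nearly quadratic bound holds for efficient methods however many controls there are. It holds even when the analysis almost always returns one fixed answer. The proof combines a packing argument [25] with records that a small number of calls cannot locate, an idea also used in [9, 10].

**Theorem 5.2.** *Let $n\ge40$, $\epsilon\le1$ and $1\le q\le2^{n/4}/16$. Consider a mechanism that makes at most $q$ calls to a function $A$ on $\mathcal X^n$, and is $\epsilon$-differentially private for every $A$ and every list of controls. Suppose that it outputs $\theta$ with probability at least $3/4$ whenever $Q\le3P$ and $\Pr_{Y\sim Q^n}(A(Y)=\theta)\ge0.99$. If $|\mathcal X|$ is sufficiently large in terms of $n$ and $R$, then for any number of controls*
$$R\ge\frac{n^2}{20\,\epsilon\log(16q)} .$$

*Proof.* See Appendix D. □

## 6. Application to GWAS Analyses

Throughout this section we assume the sampling model of Section 2.1, including (2.2), and the sample sizes of Corollary 4.2. Anything computed from $T$ and the public data is private by post-processing.

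### 6.1. Top SNPs and Risk Predictors

Let $\mathcal S(Y)$ be the set of $M$ SNPs reported by any pipeline that is run on $n$ cases. Take
$$u(Y,V)=\frac{|\mathcal S(Y)\cap\mathcal S(V)|}{M}.$$
This is the overlap measure of [1], with the reference list taken from an independent cohort. The private list $\mathcal S(T)$ then has an expected overlap at most $\gamma$ below that of the non-private list from $n$ cases. For given $n$, the sample sizes do not depend on $M$, on the number of SNPs, or on the test statistic.

Similarly, let $u$ train a risk predictor on $Y$ by any method, and measure its accuracy on $V$ and on held-out public controls. The predictor trained on $T$ loses at most $\gamma$ in expected accuracy. The training method need not be stable, and it need not minimize any empirical risk.

### 6.2. Estimators with Values in a Metric Space

**Corollary 6.1.** *Let $A$ be an estimator that uses $n$ cases and takes values in a metric space. Suppose that, under the true $Q$, it is within distance $\alpha$ of a target $\theta$ with probability at least $1-\beta$. Under either privacy guarantee of Corollary 4.2, one can release an estimate that is within $3\alpha$ of $\theta$ with probability at least $1-3\beta-\gamma$. This takes polynomial time, counting each evaluation of $A$ or of the metric as one step.*

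*Proof.* Let $u(Y,V)=1$ if $A(Y)$ and $A(V)$ are within $2\alpha$ of each other, and let $u(Y,V)=0$ otherwise. Then $U^*\ge1-2\beta$. Release $A(T)$. For an independent $V\sim Q^n$, the estimates $A(T)$ and $A(V)$ are within $2\alpha$ with probability at least $1-2\beta-\gamma$. Also, $A(V)$ is within $\alpha$ of $\theta$ with probability at least $1-\beta$. The triangle inequality finishes the proof. □

The estimate may be, for example, the entire vector of association statistics in the maximum norm.

## 7. Conclusions

Knowing the controls does little for the sensitivity of a single test statistic. Under the density bound (2.2), however, it allows any black-box analysis to be made private in polynomial time, while nearly preserving any chosen measure of replication. Under approximate privacy, with $B$ and $\gamma$ fixed and a subquadratic number of controls, the price is a quadratic number of cases, up to logarithmic factors.

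The results have limits. The benchmark is the non-private analysis of $n$ cases, not of all $R$ cases. The sample sizes exceed those of current studies, so a mechanism designed for a specific statistic will usually be preferable where one exists. The synthetic cohort is selected to do well on $u$ and is not a sample from $Q$, so other quantities computed from it, such as $p$-values, need not be calibrated.

We have not determined the best dependence on $B$ and $\gamma$, or whether more than $n^2$ controls help under approximate privacy. Under pure privacy, the exponent of $n$ for polynomial-time wrappers lies between $2$ and $5/2$.

# Appendices

## Appendix A. Proof of Theorem 3.1

*Proof.* Condition on $V_b$ and put $g(x_1,\dots,x_r)=u(T\cup\{x_1,\dots,x_r\},V_b)$. This function is symmetric and takes values in $[0,1]$. Its Hoeffding decomposition under $Q^r$ is
$$g(x_1,\dots,x_r)=\sum_{J\subseteq\{1,\dots,r\}}g_{|J|}(x_J),$$
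where for $i\ge1$ the function $g_i$ is symmetric and has mean zero in each argument. Terms that belong to different sets of variables are orthogonal. With $w_i=\binom ri\mathbb E g_i^2$, we therefore have
$$\sum_{i\ge1}w_i=\operatorname{Var}g\le\tfrac14 .$$

Let $G_i$ be the average of $g_i$ over all $i$-subsets of the pool. Let $G'_i(z)$ be the average of $g_i(z,\cdot)$ over all $(i-1)$-subsets of the pool. Then
$$f_b(T)=\sum_{i\ge0}\binom riG_i,\qquad f_b(T\cup\{z\})=\sum_{i\ge0}\binom{r-1}iG_i+\sum_{i\ge1}\binom{r-1}{i-1}G'_i(z).$$
Since $\binom ri-\binom{r-1}i=\binom{r-1}{i-1}=\frac ir\binom ri$ and $\mathbb E_zG'_i(z)=0$, we obtain
$$d_b(T)=-\sum_{i\ge1}\frac ir\binom riG_i,\qquad \Delta_b(T,z)-d_b(T)=\sum_{i\ge1}\binom{r-1}{i-1}G'_i(z).$$

Orthogonality gives $\mathbb EG_i^2=\mathbb Eg_i^2/\binom Ni$ and $\mathbb E\,G'_i(z)^2=\mathbb Eg_i^2/\binom N{i-1}$, and all cross terms vanish. Put $p=n/N\le1/4$. Then $\binom ri/\binom Ni\le p^i$ and $\binom{r-1}{i-1}/\binom N{i-1}\le p^{i-1}$. Also $i^2p^{i-1}\le1$ for all $i\ge1$. Hence
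$$\mathbb E\,d_b(T)^2\le\sum_{i\ge1}\frac{i^2}{r^2}\,w_i\,p^i\le\frac p{4r^2},$$
$$\mathbb E\big(\Delta_b(T,z)-d_b(T)\big)^2\le\sum_{i\ge1}\frac ir\,w_i\,p^{i-1}\le\frac1{4r}.$$
The first bound gives $\mathbb E|d_b(T)|\le\sqrt p/(2r)$. The two left-hand sides add up to $\mathbb E\,v_b(T)$, which is therefore at most $1/(2r)$. □

## Appendix B. Proof of Theorem 4.1

*Proof.* The output is a function of the public controls and the answers to the queries. Changing one case changes one block. Privacy therefore follows from Lemma 3.2, since $2\kappa\le\rho$.

The algorithm makes at most $2kSm$ calls and uses $R=k(N+n)$ cases. Substituting the parameters gives the stated sizes and running time. We prove the utility bound in six steps.

**Step 1: a good event.** For the analysis only, flag each control $z$ independently with probability $Q(z)/(BP(z))$. A control is flagged with probability $1/B$, and a flagged control has distribution $Q$. Let $z_j^*$ be the first flagged control in batch $j$, or an independent draw from $Q$ if there is none. Then $z_j^*$ has distribution $Q$ and is independent of the cases and of everything that happens before round $j$.

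Let $\mathcal G$ be the event that the following three statements hold.

1. Every batch contains a flagged control.
2. In every query, the noise has absolute value at most $\xi t$.
3. Every estimate $\hat\Delta_b$ has error at most $\tau/n$.

The first fails with probability at most $ne^{-s/B}\le\tau/n$. There are at most $S(L+1)$ queries, so the second fails with probability at most $2S(L+1)e^{-\xi^2/(2\eta^2)}=\tau/n$. By Hoeffding's inequality, the third fails with probability at most $2kSe^{-m\tau^2/(2n^2)}\le\tau/n$. Thus $\Pr(\mathcal G^c)\le3\tau/n$.

**Step 2: the scale of a candidate.** Assume $\mathcal G$, and recall that $\xi\le1/50$. At every query made for a candidate, the blocks that contribute satisfy
$$\sum_b\hat\Delta_b^2\le t. \tag{B.1}$$
This is clear for $t=k$. If $t$ is halved, the sum was at most $t/4+\xi t\le t/2$, and later retirements only decrease it.

If the loop ends because an answer exceeds $t/4$, then the sum in that query is at least $t/4-\xi t\ge t/8$. Otherwise the loop ends with $t=t_0$.

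Let $\mathcal A_j$ be the set of blocks that are active at the start of round $j$, and define
$$\mu_j(z)=\sum_{b\in\mathcal A_j}\Delta_b(T_{j-1},z),\qquad \nu_j(z)=\sum_{b\in\mathcal A_j}\Delta_b(T_{j-1},z)^2 .$$
Since $|\hat\Delta_b^2-\Delta_b^2|\le2\tau/n$ and $t_0\le k/n$, the final value of $t$ for the candidate $z$ satisfies
$$t(z)\le\frac kn+8\nu_j(z)+\frac{16k\tau}n. \tag{B.2}$$

**Step 3: few blocks retire.** Assume $\mathcal G$. By (B.1) and $\hat\Delta_b^4\le\hat\Delta_b^2$, a query at scale $t$ charges at most $1/(\eta^2t)$ in total. The loop uses scales among $k,k/2,\dots,2t_0$, and the last query has $t\ge t_0>k/(2n)$. One candidate therefore costs at most $2/(\eta^2t_0)\le4n/(\eta^2k)$. By the choice of $k$, all charges together are at most
$$\frac{4nS}{\eta^2k}\le\frac{\kappa\tau k}2 .$$

A single attempted charge is at most $1/(\eta t_0)^2\le4n^2/(\eta^2k^2)\le\kappa/2$. A block that retires has therefore already paid more than $\kappa/2$. Let $D_j$ be the number of blocks that retire during round $j$. It follows that
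$$\sum_jD_j\le\tau k. \tag{B.3}$$

**Step 4: comparison with the flagged controls.** Assume $\mathcal G$. Before noise is added, the sum in Step 3(c) of the algorithm differs from $\mu_j(z)$ by at most $D_j+k\tau/n$. The rating of $z$ lies between that sum minus $2\xi t(z)$ and the sum itself. The rating of $z_j$ is at least that of $z_j^*$, so
$$\mu_j(z_j)\ge\mu_j(z_j^*)-2D_j-\frac{2k\tau}n-2\xi\,t(z_j^*). \tag{B.4}$$

Define
$$W=\frac1k\sum_{b=1}^k\big(f_b(T_n)-f_b(\emptyset)\big),\qquad H=\frac1k\sum_{j=1}^n\big(\mu_j(z_j^*)-16\xi\,\nu_j(z_j^*)\big).$$
The increments of each block telescope up to the last round that it starts as an active block. If it retires, its remaining change is at least $-1$. Thus $kW\ge\sum_j\mu_j(z_j)-\sum_jD_j$. Together with (B.2), (B.3) and (B.4), this gives
$$W\ge H-3\tau-2\tau-2\xi-32\xi\tau\ge H-8\tau\qquad\text{on }\mathcal G .$$

On every outcome, $W\ge-1$ and $H\le2n$, so $W\ge H-3n$. Since $\Pr(\mathcal G^c)\le3\tau/n$, we conclude that
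$$\mathbb EW\ge\mathbb EH-17\tau. \tag{B.5}$$

**Step 5: the flagged controls lose little.** By the independence of $z_j^*$ noted in Step 1,
$$\mathbb EH\ge-\frac1k\sum_{j=1}^n\sum_{b=1}^k\Big(\mathbb E\,|d_b(T_{j-1})|+16\xi\,\mathbb E\,v_b(T_{j-1})\Big).$$
Theorem 3.1 does not apply directly, because $T_{j-1}$ depends on block $b$. We use privacy to remove this dependence.

Let $T'_{j-1}$ be the list produced when block $b$ is replaced by an independent copy. It is independent of the original block $b$. By Lemma 3.2, (2.1) and the choice of $\kappa$, the algorithm is $(1,\tau/n)$-differentially private with respect to this replacement. Condition on all the data and integrate the privacy inequality over the level sets of a function $\phi$ with values in $[0,1]$. Averaging over the data then gives
$$\mathbb E\,\phi(\text{block }b,\,T_{j-1})\le e\,\mathbb E\,\phi(\text{block }b,\,T'_{j-1})+\frac\tau n .$$

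Apply this to $|d_b|$ and to $v_b$, and use Theorem 3.1 with $r=n-j+1$. Since $\sqrt{n/N}\le\tau/\ell$ and $\sum_{r\le n}1/r\le\ell$, we obtain
$$\mathbb EH\ge-\Big(\frac{e\tau}2+\tau\Big)-16\xi\Big(\frac{e\ell}2+\tau\Big)\ge-25\tau .$$
With (B.5), this gives $\mathbb EW\ge-42\tau$.

**Step 6: from the blocks to the population.** We have $\mathbb Ef_b(\emptyset)=U^*$ and $f_b(T_n)=u(T,V_b)$. Therefore
$$\mathbb E\,\frac1k\sum_bu(T,V_b)\ge U^*-42\tau .$$
Given the controls, $T$ is one of at most $s^n$ lists. For each fixed list $Y$, the variable $k^{-1}\sum_bu(Y,V_b)-U(Y)$ is centered and sub-Gaussian with variance proxy $1/(4k)$. The expected maximum of these variables is at most $\sqrt{n\log s/(2k)}\le\tau$. Hence $\mathbb E\,U(T)\ge U^*-43\tau$. □

## Appendix C. Proof of Theorem 5.1

*Proof.* Both parts use a random instance. Choose a uniformly random set of $K$ *valid* records in $\mathcal X$. We write $o(1)$ for terms that become arbitrarily small when first $K$, and then $|\mathcal X|$, is taken large. In both parts, $Q$ is uniform on at least $K/3$ valid records with probability $1-o(1)$. We use two observations.

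(i) With probability $1-o(1)$, neither the calls nor the output contain a valid record outside the sample. To see this, run the wrapper with a score that treats all records outside the sample as invalid. This run names at most $(2q+1)n$ records. It names a valid one outside the sample with probability $O(qnK/|\mathcal X|)$. Unless it does so, it coincides with the real run.

(ii) The expected number of cases that appear in $T$ is at most $R\delta+o(1)$. Indeed, replace case $i$ by a fixed record. Given the instance, the output is then independent of case $i$, and so contains it with probability at most $3n/K$. By privacy, the real output contains it with probability at most $3en/K+\delta$.

**Part (a).** Let $Q$ be uniform on all valid records. Let $P$ follow $Q$ with probability $1/B$, and otherwise return a fixed record, which is invalid with probability $1-o(1)$. Put $u(Y,V)=1$ if $Y$ consists of $n$ distinct valid records, and $u(Y,V)=0$ otherwise.

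Then $U^*=1-o(1)$, so $T$ contains at least $(0.99-o(1))n$ distinct valid records in expectation. By (i) and (ii), this expectation is at most $S/B+R\delta+o(1)$. This proves (a).

**Part (b).** Suppose, for a contradiction, that $R\le n^2/(500\epsilon)$.

*The instance.* Make each valid record a *decoy* independently with probability $1/2$. Make each remaining valid record an *examiner* independently with probability $5/n$, and call the rest *plain*. Each examiner has a list that contains each decoy independently with probability $1/n$.

Let $P$ be uniform on the valid records, and let $Q$ be uniform on the valid records that are not decoys. Then $Q\le3P$ with probability $1-o(1)$. Put $u(Y,V)=1$ if the following all hold, and $u(Y,V)=0$ otherwise:

- $Y$ consists of $n$ distinct valid records;
- $V$ contains an examiner;
- no entry of $Y$ is on the list of the first examiner in $V$.

Up to total variation distance $o(1)$, the sampled records are distinct and their attributes are independent.

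*Utility forces few decoys.* We have $\mathbb EU^*\ge1-e^{-5}-o(1)$, so $\mathbb E\,U(T)\ge0.983-o(1)$. Call $T$ *proper* if it consists of $n$ distinct sampled records. Let $w$ be the number of decoy controls that appear in $T$, and let $a$ be the number of plain controls that appear in $T$.

With probability $1-o(1)$, a fresh cohort $V$ contains no sampled record. By (i), the list of its first examiner has then played no part in the run. Consequently
$$\mathbb E\big[\mathbb I\{T\text{ proper}\}\,(1-1/n)^w\big]\ge0.98 .$$
For $w\le n$ we have $1-(1-1/n)^w\ge w/(2n)$. It follows that
$$\Pr(T\text{ proper})\ge0.98,\qquad \mathbb Ew\le0.04\,n. \tag{C.1}$$

The expected number of examiners among the controls is at most $n/200$. Among the cases it is at most $n/(100\epsilon)$. Also $R\delta\le n/500$. Counting the entries of a proper $T$ by kind, and using (ii) and (C.1), gives $\mathbb Ea\ge0.93\,n$.

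Let $F$ be the event that there are at most $n/4$ examiners among the controls and at most $n/(4\epsilon)$ among the cases. Markov's inequality gives $\Pr(F^c)\le0.06$. Hence
$$\mathbb E[a\,\mathbb I_F]\ge0.87\,n-o(1). \tag{C.2}$$

*A simulation in which the score does not depend on the cases.* The *type* of a case says whether it is an examiner and, if so, which of the $S$ controls are on its list. The *public description* gives the same information for every control. It does not say which controls are decoys.

Assign distinct, uniformly random names in $\mathcal X$ to the $S$ controls and to every pair consisting of a case index and a possible type. Define a score by the rule above, treating exactly the named records as valid. This score depends only on the names and the public description. Given the types of the cases, run the wrapper on the corresponding names.

For each public description, this procedure is $(\epsilon,\delta)$-differentially private as a function of the types. By the argument for (i), it encounters an unused name with probability $o(1)$. The joint distribution of the attributes and the selected controls is therefore within $o(1)$ of the real one. We may thus complete the argument in the simulation.

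*Privacy forces many decoys.* Fix a control $i$. Couple the experiment in which $i$ is plain with the one in which $i$ is a decoy. Keep everything else the same, except that in the second experiment each examiner adds $i$ to its list with probability $1/n$.

Condition on attributes of the first experiment that satisfy $F$. Some examiner among the controls adds $i$ with probability at most $1/4$. More than $1/\epsilon$ cases add $i$ with probability at most $1/4$. So, with probability at least $1/2$, the public description is unchanged and at most $1/\epsilon$ types change.

In that event, let $p_0$ and $p_1$ be the probabilities of selecting $i$ in the two experiments. Applying the privacy inequality once for each changed type gives $p_0\le e\,p_1+e\delta/\epsilon$. A control is at least as likely to be a decoy as to be plain, so
$$\Pr(i\in T,\ i\text{ decoy})\ge\frac1{2e}\Big(\Pr(i\in T,\ i\text{ plain},\ F)-\frac{e\delta}\epsilon\Big).$$
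Sum over $i$, and use (C.2) and $Se\delta/\epsilon\le0.006\,n$. This gives $\mathbb Ew\ge0.15\,n$, which contradicts (C.1). □

## Appendix D. Proof of Theorem 5.2

*Proof.* Here $o(1)$ refers to $|\mathcal X|\to\infty$. Let $P$ be uniform on $\mathcal X$. Put
$$C=2^{\lfloor n/4\rfloor},\qquad h=\Big\lceil\frac{2R}n\log(16q)\Big\rceil .$$
The bound on $q$ implies $h\le R$.

Draw a base database $X_0$ of $R$ uniform records. Independently for each $c\in\{1,\dots,C\}$, draw two further objects:

- a set $H_c$ that contains each record of $\mathcal X$ independently with probability $1/2$;
- a database $X_c$, obtained from $X_0$ by replacing the entries in $h$ uniformly chosen positions with fresh uniform records, called the *tags* of $c$.

Let $H'_c$ be the union of $H_c$ and the entries of $X_c$. Define $A_c(Y)=c$ if $Y$ consists of $n$ distinct elements of $H'_c$, and $A_c(Y)=\bot$ otherwise.

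The pair $(H'_c,X_c)$ is within total variation distance $o(1)$ of a uniformly random set $H$ together with $R$ independent draws from $H$. Indeed, when the entries are distinct the likelihood ratio is $(2|H|/|\mathcal X|)^R$, and this tends to one in probability. With probability $1-o(1)$, the uniform distribution on $H$ satisfies the hypotheses on $Q$. The mechanism, run on $X_c$ with the function $A_c$, therefore outputs $c$ with probability at least $3/4-o(1)$.

We now define one function $A$ that imitates all the $A_c$. Apply the first of the following rules that fits.

1. If $Y$ has repeated entries, return $\bot$.
2. If $Y$ contains a tag, return $A_c(Y)$ for the smallest $c$ that has a tag in $Y$.
3. If $Y$ has at least $n/2$ entries outside $X_0$, and some $H_c$ contains all of these entries, return the smallest such $c$.
4. Otherwise return $\bot$.

Fix $c$ and consider the run on $X_c$ with $A_c$. This run is independent of the positions of the tags of $c$, of the entries that they replaced, of all other tags, and of the sets $H_{c'}$ with $c'\ne c$. A call $Y$ with distinct entries has $A(Y)=A_c(Y)$ unless one of the following occurs.

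- $Y$ contains a replaced entry or a tag of some $c'\ne c$. This has probability $o(1)$.
- $Y$ has more than $n/2$ entries from $X_c$ but no tag of $c$. This has probability at most $e^{-hn/(2R)}\le1/(16q)$.
- $Y$ has at least $n/2$ entries outside $X_c$, and all of them lie in one $H_{c'}$ with $c'\ne c$. This has probability at most $C\,2^{-n/2}\le1/(16q)$.

By a union bound over the $q$ calls, the mechanism run on $X_c$ with $A$ outputs $c$ with probability at least $3/4-1/8-o(1)\ge1/2$.

The function $A$ is the same for all $c$, and $X_c$ differs from $X_0$ in at most $h$ entries. By privacy, the run on $X_0$ with $A$ outputs each $c$ with probability at least $e^{-\epsilon h}/2$. Summing over $c$ gives $\epsilon h\ge\log(C/2)\ge(n/4-2)\log2$. Since $\epsilon\le1$ and $n\ge40$,
$$\frac{2\epsilon R\log(16q)}n\ge\Big(\frac n4-2\Big)\log2-1\ge\frac n{10}.$$
This is the stated bound. □
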